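# A SHORT CONVERGENCE PROOF FOR A SAFEGUARDED BILEVEL TRUST REGION ALGORITHM, AND A COUNTEREXAMPLE WITHOUT THE SAFEGUARD

Claude

*Autonomous unpublished manuscript*

**Abstract** Marcotte, Savard and Zhu state that every accumulation point of their trust region algorithm for bilevel programs is B-stationary. A polynomial example in three variables shows that this is false as stated. We give a short proof that it becomes true once their linesearch is safeguarded. The assumptions are theirs: polyhedral constraints, a compact upper level set, Lipschitz data and derivatives, a strongly monotone lower level, and models solved globally. For the unmodified algorithm, the same proof yields at least one B-stationary accumulation point.

**Keywords:** Bilevel programming. Trust region. Linesearch. B-stationarity.

## 1 The trust region scheme and its linesearch

We study the program

$$
\begin{aligned}
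\min_{x\in X,\ y\in Y(x)}\quad & f(x,y)\\
\text{s.t.}\quad & \langle F(x,y),y-y'\rangle\le 0\qquad\forall y'\in Y(x),
\end{aligned}
$$

where $X$ is a polyhedron and $Y(x)=\{y:Ax+By\ge b\}$. Marcotte, Savard and Zhu [9] solve it by a trust region method, BlTrust, whose models are linearized bilevel programs. Their main result [9, Theorem 5] asserts that all accumulation points of BlTrust, equipped with a linesearch, are B-stationary.

**That statement cannot be proved as it stands, because it is false** (Theorem 4). We prove its full conclusion, with no additional assumption on the problem, after changing the linesearch rule (Theorem 2). We also prove a weaker conclusion for the unchanged algorithm (Theorem 3).

The closest other results concern different algorithms. Scholtes and Stöhr [10] apply a trust region method to an exact penalty function. Kirches, Larson, Leyffer and Manns [7] obtain B-stationary accumulation points for bound-constrained programs with complementarity constraints by resetting the radius after each accepted step. Manns [8] avoids such a reset under conditions on a criticality measure. Dardour et al. [3] obtain one stationary accumulation point for a penalized value function reformulation. We know of no earlier correction of [9, Theorem 5].

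Let $Z=\{(x,y):x\in X,\ y\in Y(x)\}$ and $D=\{x\in X:Y(x)\neq\emptyset\}$. For $x\in D$, let $y(x)$ be the lower level solution and put $\tilde f(x)=f(x,y(x))$.

Given $\bar x\in D$, let $\bar f$ and $\bar F$ be the first-order expansions of $f$ and $F$ at $\bar z=(\bar x,y(\bar x))$. Let $\bar y(x)$ solve the lower level problem with $\bar F$ in place of $F$. The *model* at $\bar x$ is

$$m(x)=\bar f(x,\bar y(x)),$$

and $\bar x_\epsilon$ denotes any global minimizer of $m$ on $\{x\in D:\|x-\bar x\|\le\epsilon\}$. The trust region norm $\|\cdot\|$ is arbitrary, and $|\cdot|$ is the Euclidean norm. At iteration $k$ we take $\bar x=x^k$ and write $m_k$ for the model.

A *linesearch from $\lambda>0$* computes $\bar x_\nu$ for the radii

$$\nu=2^j\lambda,\qquad 1\le j\le\lceil-\log_2\lambda\rceil .$$

It then replaces $x^{k+1}$ by a point with the least value of $\tilde f$ among these points and $x^{k+1}$ itself. In these terms, the algorithm of [9], with its linesearch, is the following.

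**Algorithm BlTrust**

**Step 0.** Choose $x^0\in D$ and $\epsilon_0>0$. Set $k\leftarrow0$.

**Step 1.** Compute $\bar x_{\epsilon_k}$. Stop if $m_k(\bar x_{\epsilon_k})=m_k(x^k)$.

**Step 2.** Let $r_k=\dfrac{\tilde f(x^k)-\tilde f(\bar x_{\epsilon_k})}{m_k(x^k)-m_k(\bar x_{\epsilon_k})}$.

- If $r_k\ge 2/3$, set $x^{k+1}\leftarrow\bar x_{\epsilon_k}$ and $\epsilon_{k+1}\leftarrow2\epsilon_k$.
- If $1/3\le r_k<2/3$, set $x^{k+1}\leftarrow\bar x_{\epsilon_k}$ and $\epsilon_{k+1}\leftarrow\epsilon_k$.
- If $r_k<1/3$, set $x^{k+1}\leftarrow x^k$ and $\epsilon_{k+1}\leftarrow\epsilon_k/2$.

**Step 3.** If $r_k<1/3$, perform a linesearch from $\epsilon_k$.

**Step 4.** Set $k\leftarrow k+1$ and go to Step 1.

Call iteration $k$ *successful* if $r_k\ge1/3$. The proof in [9] distinguishes two cases along a convergent subsequence. When the radii stay away from zero, it uses the inequality $r_k\ge1/3$. When they tend to zero, it uses the linesearch. This leaves out unsuccessful iterations with large radii and successful iterations with small radii.

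The *safeguarded algorithm* covers both situations. Fix any $\underline\epsilon>0$ and any positive sequence $\eta_k\to0$, and replace Step 3 by:

**Step 3′.** If $r_k<1/3$ or $\epsilon_k<\underline\epsilon$, perform a linesearch from $\min\{\epsilon_k,\eta_k\}$.

The models, the ratio test and the radius updates are unchanged. The hypotheses, in force throughout, are those of [9].

**Assumption 1** *$X$ is compact.*

**Assumption 2** *On $Z$, $f$ is $l$-Lipschitz and $\nabla f$ is $l'$-Lipschitz.*

**Assumption 3** *On $Z$, $F$ is $L$-Lipschitz and its Jacobian $F'$ is $L'$-Lipschitz.*

**Assumption 4** *There is $\beta>0$ such that $\langle F(x,y)-F(x,y'),y-y'\rangle\ge\beta|y-y'|^2$ whenever $(x,y),(x,y')\in Z$.*

Section 2 shows that the reaction functions are Lipschitz. Section 3 derives one inequality for a single iteration. Section 4 passes to the limit in that inequality and presents the counterexample.

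## 2 Lipschitz behaviour of $y(x)$ and $\bar y(x)$

The set $Z$ is a polyhedron, so its projection $D\subset X$ is a compact polyhedron.

The map $\bar F$ inherits Assumption 4. Indeed, let $z=(x,y)$ and $z'=(x,y')$ lie in $Z$. Apply the assumption to $\bar z+t(z-\bar z)$ and $\bar z+t(z'-\bar z)$, divide by $t^2$, and let $t\downarrow0$.

We use two classical facts.

- A variational inequality with a continuous, strongly monotone map on a nonempty closed convex set has exactly one solution [4, Theorem 2.3.3]. Thus $y(x)$ and $\bar y(x)$ are well defined on $D$.
- Hoffman's bound [6]: for each matrix $M$ there is a constant $H$ such that $\operatorname{dist}(v,P)\le H\,|(Mv-h)^+|$ for every $v$ and every nonempty set $P=\{u:Mu\le h\}$.

Results like the next one are known (Dafermos [2], Yen [11]). Our direct proof adapts an exchange argument used for linear programs by Cook, Gerards, Schrijver and Tardos [1].

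**Theorem 1** *There is a constant $\alpha$ such that $|y(x_2)-y(x_1)|\le\alpha|x_2-x_1|$ for all $x_1,x_2\in D$. Each function $\bar y$ is also Lipschitz on $D$.*

**Proof.** Put $y_i=y(x_i)$, $d=x_2-x_1$ and $v=y_2-y_1$. The polyhedron

$$P=\{u:\ y_1+u\in Y(x_1),\ \ y_2-u\in Y(x_2)\}$$

contains $0$, and its constraint matrix depends only on $B$. The vector $v$ violates each of its constraints by at most $|Ad|$, since

$$Ax_1+By_2-b\ge-Ad,\qquad Ax_2+By_1-b\ge Ad .$$

Hoffman's bound gives $u\in P$ with $|v-u|\le\kappa|d|$, where $\kappa$ depends only on $A$ and $B$.

Testing the two variational inequalities with $y_1+u$ and $y_2-u$ gives $\langle F(x_1,y_1),u\rangle\ge0\ge\langle F(x_2,y_2),u\rangle$. Hence

$$
\begin{aligned}
\beta|u|^2&\le\langle F(x_1,y_1+u)-F(x_1,y_1),u\rangle\\
&\le\langle F(x_1,y_1+u)-F(x_2,y_2),u\rangle\ \le\ L(1+\kappa)|d|\,|u| .
\end{aligned}
$$

So $|v|\le|v-u|+|u|\le\alpha|d|$ with $\alpha=\kappa+L(1+\kappa)/\beta$. The argument applies equally to the affine map $\bar F$. □

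In particular, $\tilde f$ and $m$ are continuous on $D$, and the minimizers $\bar x_\epsilon$ exist.

## 3 Approximation results

The first lemma compares the two variational inequalities as in [9, Lemma 1], but at an arbitrary point of $D$. It takes the place of all four lemmas of [9].

**Lemma 1** *There is a constant $C>0$ such that, for all $\bar x,x\in D$, the model at $\bar x$ satisfies*

$$|m(x)-\tilde f(x)|\le C\|x-\bar x\|^2. \tag{1}$$

**Proof.** Let $z=(x,y(x))$ and $w=y(x)-\bar y(x)$. The two variational inequalities at $x$ give $\langle F(z),w\rangle\le0\le\langle\bar F(x,\bar y(x)),w\rangle$. By strong monotonicity of $\bar F$ and Taylor's formula on the convex set $Z$,

$$\beta|w|^2\le\langle\bar F(z)-\bar F(x,\bar y(x)),w\rangle\le\langle\bar F(z)-F(z),w\rangle\le\tfrac12L'|z-\bar z|^2|w| .$$

Let $G$ be the maximum of $|\nabla f|$ on the compact graph of $y(\cdot)$. Then

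$$|m(x)-\tilde f(x)|\le G|w|+|\bar f(z)-f(z)|\le\tfrac12\big(GL'/\beta+l'\big)|z-\bar z|^2 .$$

Finally, $|z-\bar z|^2\le(1+\alpha^2)|x-\bar x|^2$ by Theorem 1, and all norms are equivalent. □

Note that (1) gives $m_k(x^k)=\tilde f(x^k)$. In both versions of the algorithm,

$$\delta_k=\tilde f(x^k)-\tilde f(x^{k+1})\ge0 .$$

The next lemma compares $x^k$ with an arbitrary feasible point. Case (a) is the usual ratio argument, used in [9, 10]. Case (b) uses the doubling of radii introduced in [9].

**Lemma 2** *Let $x\in D$ and $t=\|x-x^k\|$. Suppose that either*

*(a) iteration $k$ is successful and $t\le\epsilon_k$, or*

*(b) iteration $k$ performs a linesearch from $\lambda$, and $\lambda<t\le1$.*

*Then*

$$\tilde f(x^k)\le\tilde f(x)+5C\|x-x^k\|^2+3\delta_k. \tag{2}$$

**Proof.** In case (a), $x$ lies in the trust region, so

$$\tilde f(x^k)-m_k(x)\le m_k(x^k)-m_k(\bar x_{\epsilon_k})\le3\big(\tilde f(x^k)-\tilde f(\bar x_{\epsilon_k})\big)\le3\delta_k .$$

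In case (b), the linesearch radii double from $2\lambda$ until they reach at least $1$. One of them therefore satisfies $t\le\nu<2t$. By (1),

$$\tilde f(x^k)-\delta_k=\tilde f(x^{k+1})\le\tilde f(\bar x_\nu)\le m_k(\bar x_\nu)+C\nu^2\le m_k(x)+4Ct^2 .$$

In both cases, conclude with $m_k(x)\le\tilde f(x)+Ct^2$. □

## 4 Convergence analysis

Following [9], call $x^*\in D$ **strongly stationary** if there are no $\theta>0$ and no sequence $x^i\to x^*$ in $D$ with $\tilde f(x^i)<\tilde f(x^*)-\theta\|x^i-x^*\|$ for all $i$. Such a point admits no feasible direction of first-order descent, that is, it is **B-stationary**.

We establish the stronger property

$$\tilde f(x)\ge\tilde f(x^*)-5C\|x-x^*\|^2\qquad\text{for all }x\in D\text{ near }x^*, \tag{3}$$

usually called proximal stationarity. It implies strong stationarity, since a sequence as above would give $\theta<5C\|x^i-x^*\|\to0$.

If either algorithm stops at Step 1, then $\tilde f(x^k)\le m_k(x)$ throughout the trust region, so $x^k$ satisfies (3) by (1). Otherwise the values $\tilde f(x^k)$ are nonincreasing and bounded below, so $\delta_k\to0$.

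**Theorem 2** *Under Assumptions 1–4, every accumulation point $x^*$ of an infinite sequence generated by the safeguarded algorithm satisfies (3). It is therefore strongly stationary and B-stationary.*

**Proof.** Let $x^k\to x^*$ along an index set $K$. Fix $x\in D$ with $0<\|x-x^*\|<\min\{1,\underline\epsilon\}$. For all large $k\in K$,

$$\eta_k<\|x-x^k\|<\min\{1,\underline\epsilon\}.$$

If iteration $k$ performs a linesearch, Lemma 2(b) applies. If it does not, it is successful with $\epsilon_k\ge\underline\epsilon$, and Lemma 2(a) applies. Thus (2) holds for all large $k\in K$, and its limit is (3). □

For the original algorithm, the same limit can be taken along suitable subsequences.

**Theorem 3** *Under Assumptions 1–4, let $\{x^k\}$ be an infinite sequence generated by the unmodified BlTrust. Let $K$ be an infinite index set of one of two types:*

*(i) its iterations are successful and $\inf_{k\in K}\epsilon_k>0$;*

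*(ii) its iterations are unsuccessful and $\epsilon_k\to0$ along $K$.*

*Then every accumulation point of $\{x^k\}_{k\in K}$ satisfies (3). Such a set $K$ always exists. Hence at least one accumulation point is B-stationary, and if $\{x^k\}$ converges, its limit is B-stationary.*

**Proof.** Pass to a subsequence of $K$ along which $x^k\to x^*$, and fix $x\in D$. For type (i), Lemma 2(a) applies for large $k$ if $\|x-x^*\|<\inf_K\epsilon_k$. For type (ii), Lemma 2(b) applies for large $k$ if $0<\|x-x^*\|<1$. In both cases the limit of (2) is (3).

If $\inf_k\epsilon_k>0$, infinitely many iterations are successful, because the others halve the radius. They form a set of type (i). If $\inf_k\epsilon_k=0$, the iterations at which $\epsilon_{k+1}$ is smaller than all earlier radii form a set of type (ii). Accumulation points along $K$ exist because $D$ is compact. □

In Theorem 3, "at least one" cannot be replaced by "every". The linesearch accepts any decrease, however small, and can thus take a step that the ratio test has just rejected. Yuan [12] showed that accepting any decrease can produce nonstationary accumulation points in smooth trust region methods. The following example produces the same effect in BlTrust.

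**Theorem 4** *There is an instance with polynomial data, satisfying Assumptions 1–4, on which the unmodified BlTrust generates an infinite sequence with an accumulation point that is not B-stationary. The trust region norm may be $\ell_1$, $\ell_2$ or $\ell_\infty$, and every subproblem encountered has a unique solution.*

**Proof.** Let $c=1/8$, $x=(p,q)$, $X=[0,c]^2$ and $Y(x)=[0,1]$. Define

$$F(x,y)=y-q^2,\qquad f(x,y)=2y-q^2+g(p,q),\qquad g(p,q)=p(p-c)(p+q^2).$$

Since $Z$ is compact, Assumptions 1–4 hold, with $\beta=1$. We have $y(x)=q^2$ and $\tilde f(p,q)=q^2+g(p,q)$.

*The model.* Let $\bar x=(\bar p,\bar q)$ with $\bar p\in\{0,c\}$ and $0<\bar q\le c$. The linearization of $q^2$ is $\ell(q)=2\bar qq-\bar q^2$. Hence $\bar F=y-\ell(q)$ and $\bar y(x)=\max\{0,\ell(q)\}$. Since $g(\bar p,\cdot)\equiv0$,

$$
m(p,q)=|\ell(q)|+\gamma\,(p-\bar p),\qquad
\gamma=\frac{\partial g}{\partial p}(\bar x)=
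\begin{cases}-c\bar q^2<0&\text{if }\bar p=0,\\ c(c+\bar q^2)>0&\text{if }\bar p=c.\end{cases}
$$

The unique minimizer of $m$ on $X$ is

$$x^+=(c-\bar p,\ \bar q/2).$$

The diameter of $X$ is at most $1/4$, so $\bar x_\epsilon=x^+$ for every $\epsilon\ge1/4$.

*The ratio.* The actual decrease from $\bar x$ to $x^+$ is $\frac34\bar q^2$, and the predicted decrease is $\bar q^2+c|\gamma|$.

- If $\bar p=0$, the ratio is $\dfrac{3}{4(1+c^2)}=\dfrac{48}{65}>\dfrac23$.
- If $\bar p=c$ and $\bar q\le1/32$, then $c|\gamma|>c^3\ge2\bar q^2$, so the ratio is less than $1/4$.

*The iterates.* Start from $x^0=(0,1/16)$ and $\epsilon_0=1/4$. We claim that

$$
\begin{aligned}
x^k&=(0,\,2^{-k-4}), & \epsilon_k&=1/4 &&\text{for even }k,\\
x^k&=(c,\,2^{-k-4}), & \epsilon_k&=1/2 &&\text{for odd }k.
\end{aligned}
$$

For even $k$, the point $x^+$ is accepted and the radius doubles. For odd $k$, the ratio test fails and the radius is halved. The linesearch from $1/2$ then tries the single radius $\nu=1$. It finds $x^+$ again and moves there, because $\tilde f(x^+)<\tilde f(x^k)$. The claim follows by induction.

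The odd iterates converge to $x^*=(c,0)$, where $\tilde f(x^*)=0$. But $\tilde f(c-t,0)=-t(c-t)^2$ for $0\le t\le c$. Thus $(-1,0)$ is a feasible direction at $x^*$ with derivative $-c^2<0$. □

This example falls under Case 1 of the proof in [9]. Infinitely many iterations are successful, but none of them belongs to the subsequence that converges to $x^*$. Since $\tilde f$ is a polynomial, $x^*$ is not even Clarke stationary. Running the original linesearch at every iteration would not help, since all its radii return $x^+$.

## 5 Conclusion

Theorem 5 of [9] fails for the algorithm as stated there. Its conclusion holds under the original assumptions once Step 3 is replaced by Step 3′.

The proof consists of the model estimate (1), the one-step inequality (2) and a limit. Keeping the comparison point $x$ fixed removes the need for directional derivatives of $y(x)$, for a limiting model, and for the divergent series used in [9]. Hoffman's bound replaces the sensitivity theorems cited there.

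The safeguard has a cost. With $\eta_k=1/(k+1)$, each linesearch solves at most $\lceil\log_2\max\{1/\epsilon_k,\,k+1\}\rceil$ models, and linesearches also occur at successful iterations with small radii. Theorem 4 shows that some change to BlTrust is necessary. We do not claim that this one is the cheapest.
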